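# Two-Sided Bounds on the Error Probability of Raptor Codes with Arbitrary Outer Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study maximum likelihood (ML) erasure decoding of $q$-ary Raptor codes whose outer code is an arbitrary linear code of length $h$. For a fixed number of received symbols, we give an upper bound on the failure probability that uses only the weight enumerator. Once optimized, it never exceeds the union bound, and it can be exponentially small where the union bound is exponentially large. For a Poisson number of received symbols with mean $O(h)$, a fixed field and a fixed degree distribution, we determine the failure probability of every outer code up to a factor polynomial in $h$. The expression is the sum of a term describing the outer code on an erasure channel and a part of the union bound, taken over certain codewords of weight above $(1-1/q)h$. We also give versions involving only the rank function of the outer code. One holds for $q\ge h$. The other holds, up to an additive term $q^{-r}$, for outer codes that include $r$ uniformly random parity checks.

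## I. Introduction

A fountain encoder produces as many output symbols as a receiver needs, so the erasure rate does not have to be known in advance. In an LT code [1], each output symbol is a sparse random combination of the input symbols. A Raptor code [2] first encodes the input with an outer block code. Its ML decoder fails exactly when some nonzero outer codeword is orthogonal to all the received combinations.

The probability of this event was bounded in [3], [4] for LT codes, and in [3], [5] for particular binary outer ensembles. Lázaro, Liva, Paolini and Bauch [6] gave a union bound for any $q$-ary outer code in terms of its weight enumerator. The extended version [7] adds further constructions, Bonferroni and Dawson–Sankoff lower bounds, and a lower bound on the error exponent. Its upper bounds remain union bounds. A lower bound on the exponent of fixed-rate Raptor codes appears in [8]. In a separate line of work, the typical rank of a sparse random matrix was found to first order in [9].

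The union bound counts a failure once for every surviving line of codewords, and there can be exponentially many. To our knowledge, no published bounds are shown to have the correct exponential order for a general outer code. This paper makes the following contributions.

- Theorem 1 replaces each multiplicity in the bound of [6] by an effective multiplicity, which after optimization is never larger. It holds for every field, outer code, degree distribution and overhead.
- Theorem 2 gives upper and lower bounds that agree up to a polynomial factor for every outer code over a fixed field.
- Theorems 3 and 4 give such bounds in terms of the rank function alone, for large fields and for outer codes with random parity checks. The latter has an additive term.

Theorems 2–4 take the number of received symbols to be Poisson with mean $O(h)$, as is common for random hypergraphs [10]. For a fixed number of symbols, we obtain exact exponents only at the overheads specified in Corollary 1.

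Several ingredients are borrowed. Dividing each event of a union by the number of events that occur is the device of [11]. The interpolation method for sparse systems comes from [12], [13]. Its form for linear equations, including the coefficients $a_\alpha$ and $b_\alpha$ below, underlies the rank formula of [9]. Interpolating after fixing an overlap, in order to obtain the reverse inequality, is an idea of [14]. Truncating a union bound given the number of erasures is due to [15], [16]. We combine these tools with comparisons that hold for each subcode separately, which keeps them accurate for exponentially rare events.

Section II fixes the notation. Section III treats deterministic outer codes, and Section IV random ones. Section V derives error exponents and gives numerical examples. Section VI concludes, and two lemmas are proved in the Appendix.

## II. Preliminaries

### A. The code

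Let $\mathcal C$ be an $(h,k)$ linear code over $\mathbb F_q$ with $k\ge1$ and weight enumerator $\{A_l\}$. Let $\Omega(x)=\sum_{j=1}^{d_{\max}}\Omega_jx^j$ be the output degree distribution, with $h\ge\max\{2,d_{\max}\}$.

An output symbol is the inner product of the outer codeword with a random column $\mathbf g$. The column has weight $j$ with probability $\Omega_j$, a uniformly chosen support, and independent uniform nonzero entries. We call its law $\mu$. Different columns are independent.

Let $K_m$ be the subcode of $\mathcal C$ orthogonal to $m=k+\delta$ received columns. The failure probability is $\mathsf P_{\mathsf F}(m)=\Pr\{K_m\ne\{\mathbf 0\}\}$. Let $\pi_l$ be the probability that $\mathbf v\cdot\mathbf g=0$ for a word $\mathbf v$ of weight $|\mathbf v|=l$. The bound of [6] is

$$\mathsf P_{\mathsf F}(m)\le\sum_{l=1}^h\frac{A_l}{q-1}\,\pi_l^m. \tag{1}$$

For a finite measure $\nu$ on $\mathbb F_q^h$, let $K(\nu)$ be the subcode orthogonal to all points of a Poisson process of intensity $\nu$. With $\mathrm{Poi}(m;t)=e^{-t}t^m/m!$, put

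$$\tilde K=K(t\mu),\qquad \tilde{\mathsf P}_{\mathsf F}(t)=\Pr\{\tilde K\neq\{\mathbf 0\}\}=\sum_{m\ge0}\mathrm{Poi}(m;t)\,\mathsf P_{\mathsf F}(m).$$

### B. Linear bounds for one column

The support of $\mathbf g$ lies in a given set of $z$ positions with probability

$$f(z)=\sum_j\Omega_j\binom zj\Big/\binom hj .$$

Let $x_l=1-\frac{ql}{(q-1)h}$ and $c=\sum_j\Omega_j\binom j2$. Then

$$\Big|\pi_l-\tfrac1q-\big(1-\tfrac1q\big)\Omega(x_l)\Big|\le\frac ch,\qquad \big|f(z)-\Omega(z/h)\big|\le\frac ch. \tag{2}$$

Indeed, drawing the positions with replacement changes any probability by at most the collision probability, which is at most $c/h$. With replacement, $\mathbf v\cdot\mathbf g$ is a sum of $j$ independent terms, and every nontrivial additive character has mean $x_l$ on each term.

We say that $\mathbf g$ *cuts* a subspace $V$ if it is not orthogonal to $V$. Let $z(V)$ be the number of positions on which $V$ vanishes identically. A column cuts $V$ with probability at most $1-f(z(V))$. A pair $a,b\ge0$ is *admissible* if

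$$1-f(z)\le a+b(1-z/h),\qquad z=0,\dots,h. \tag{3}$$

For $\alpha\in[0,1]$, let $b_\alpha=\Omega'(\alpha)$ and $a_\alpha=1-\Omega(\alpha)-(1-\alpha)\Omega'(\alpha)$. Convexity of $\Omega$ gives $a_\alpha\in[0,1]$ and

$$1-\Omega(x)\le a_\alpha+b_\alpha(1-x),\qquad x\in[0,1], \tag{4}$$

with equality at $x=\alpha$. By (2), the pair $(a_\alpha+c/h,\,b_\alpha)$ is admissible.

### C. An auxiliary erasure channel

A nonzero word is *light* if its weight is at most $(1-1/q)h$, and *heavy* otherwise. Light weights are thus those with $x_l\ge0$. Let $y(V)$ be the number of light words in $V$.

For a set $S$ of positions, let $\mathcal C_S$ be the subcode vanishing on $S$. Let $D(S)$ be its dimension and $A_l(S)$ its number of words of weight $l$. We write $S(\beta)$ for a random set containing each position independently with probability $1-e^{-\beta/h}$. With $S=S(tb_\alpha)$ and an independent $N\sim\mathrm{Poi}(ta_\alpha)$, define

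$$\Phi(t)=\max_{\alpha\in[0,1]}\ \mathbb E\min\{1,\ y(\mathcal C_S)\,q^{-N}\}, \tag{5}$$

$$\Psi_r(t)=\max_{\alpha\in[0,1]}\ \mathbb E\big[\mathbf 1\{D(S)\ge1\}\min\{1,\ q^{D(S)-1-N-r}\}\big]. \tag{6}$$

These quantities describe a receiver that sees the outer codeword through an erasure channel, together with $N$ (or $N+r$) uniformly random combinations of its symbols. No sparse matrix is involved.

## III. Upper and Lower Bounds on the Error Probability

Our first theorem has the same setting and the same input as (1).

**Theorem 1.** *For each $l$ with $\pi_l>0$, choose an admissible pair $(a,b)$ and $t>0$, and put $\rho=a+bl/h-1+\pi_l$. Let*

$$U\sim\mathrm{Bin}(h-l,\,1-e^{-tb/h}),\qquad N\sim\mathrm{Poi}(t\rho),\qquad J\sim\mathrm{Poi}(t\pi_l)$$

*be independent. For $m\ge1$, define*

$$\hat A_l=\frac1{\Pr\{J\ge m\}}\ \mathbb E\min\left\{A_l,\ (q^{N+1}-1)\binom hU\Big/\binom{h-l}U\right\}. \tag{7}$$

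*Then*

$$\mathsf P_{\mathsf F}(m)\le\sum_{l\ge1:\ \pi_l>0}\frac{\hat A_l}{q-1}\,\pi_l^m. \tag{8}$$

*Moreover $\inf_t\hat A_l\le A_l$, so the optimized bound never exceeds (1).*

*Proof.* We have $\rho\ge0$ by (3) and $\pi_l\ge f(h-l)$. Define

$$p_l(m)=\sum_{\mathbf v\in\mathcal C,\ |\mathbf v|=l}\mathbb E\,\frac{\mathbf 1\{\mathbf v\in K_m\}}{|K_m|-1},$$

with $0/0=0$, and define $\tilde p_l(t)$ in the same way from $\tilde K$. Every failure is counted exactly once, so $\mathsf P_{\mathsf F}(m)=\sum_{l\ge1}p_l(m)$ and $\tilde{\mathsf P}_{\mathsf F}(t)=\sum_{l\ge1}\tilde p_l(t)$.

Given $\mathbf v\in K_m$, the columns are independent, with law $\mu$ conditioned on $\mathbf v\cdot\mathbf g=0$. A further column cannot enlarge the kernel, so $p_l(m)/\pi_l^m$ is nondecreasing in $m$. Since $\tilde p_l(t)=e^{-t(1-\pi_l)}\,\mathbb E[p_l(J)/\pi_l^J]$, we obtain

$$p_l(m)\le\frac{\pi_l^m\,e^{t(1-\pi_l)}}{\Pr\{J\ge m\}}\ \tilde p_l(t). \tag{9}$$

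Fix a codeword $\mathbf v$ of weight $l$. Let $\nu$ be the restriction of $t\mu$ to the columns orthogonal to $\mathbf v$. Let $\phi(d)=1/(q^{\max\{d,1\}}-1)$, a nonincreasing function on the integers. The contribution of $\mathbf v$ to $\tilde p_l(t)$ is $e^{-t(1-\pi_l)}\,\mathbb E\,\phi(\dim K(\nu))$.

Let $\nu'$ put mass $tb/h$ on each unit vector $\mathbf e_i$ with $v_i=0$. For every subspace $V\ni\mathbf v$, (3) gives

$$\nu\{\mathbf g\text{ cuts }V\}\le t\big(\pi_l-f(z(V))\big)\le t\rho+\frac{tb}h\big(h-l-z(V)\big)=t\rho+\nu'\{\mathbf g\text{ cuts }V\}.$$

Lemma 1 in the Appendix, applied to $\psi(V,n)=\phi(\dim V-n)$, therefore yields

$$\mathbb E\,\phi(\dim K(\nu))\le\mathbb E\,\phi(\dim K(\nu')-N).$$

Now let $S=S(tb)$. The subcode $K(\nu')$ has the law of $\mathcal C_S$ conditioned on $\mathbf v\in\mathcal C_S$, an event of probability $e^{-tbl/h}$. Summing over $\mathbf v$ and using $1-\pi_l-bl/h=a-\rho$, we get

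$$\tilde p_l(t)\le e^{-t(a-\rho)}\,\mathbb E\big[A_l(S)\,\phi(D(S)-N)\big].$$

We have $\phi\le1/(q-1)$ and $A_l(S)\le q^{D(S)}-1$. In addition,

$$(q^D-1)\,\phi(D-N)\le\frac{q^{N+1}-1}{q-1}.$$

This is clear for $D\le N+1$. For $D=N+i$ with $i\ge1$, the left side equals $q^N+(q^N-1)/(q^i-1)$, which is largest at $i=1$. Hence

$$\tilde p_l(t)\le\frac{e^{-t(a-\rho)}}{q-1}\ \mathbb E\min\{A_l(S),\ q^{N+1}-1\}. \tag{10}$$

Given $|S|=u$, the mean of $A_l(S)$ is $A_l\binom{h-l}u/\binom hu$. Also,

$$e^{tbl/h}\Pr\{|S|=u\}\binom{h-l}u\Big/\binom hu=\Pr\{U=u\}.$$

Apply Jensen's inequality in (10), conditionally on $|S|$ and $N$, and insert the result in (9). This gives (8). The last assertion follows on letting $t\to\infty$. ∎

The derivation of (10) is also valid when $\pi_l=0$. For $N'\sim\mathrm{Poi}(tq\rho)$ and any $F\ge0$, we have $\mathbb E[q^NF(N)]=e^{(q-1)t\rho}\,\mathbb EF(N')$. Thus (10) implies

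$$\tilde p_l(t)\le2e^{t(q\rho-a)}\ \mathbb E\min\{1,\ A_l(S)\,q^{-N'-1}\}. \tag{11}$$

We now show that, for light words, this estimate loses only a polynomial factor overall. Let $L$ be the event that $\tilde K$ contains a light word, and put $B=(q-1)h+1$. Call a heavy codeword $\mathbf v$ *isolated* if

$$\Pr\{|\tilde K|\le B\mid\mathbf v\in\tilde K\}\ge\tfrac12,$$

and define

$$\Gamma(t)=\sum_{\mathbf v\text{ heavy and isolated}}e^{-t(1-\pi_{|\mathbf v|})}.$$

Up to the factor $q-1$, this is a part of the Poisson average of (1). Isolation depends on the LT code as well as on $\mathcal C$, but it is a condition on typical behavior and involves no rare event.

**Theorem 2.** *Fix $q$, $\Omega$ and $\tau>0$. There is a constant $\kappa$ such that, for every outer code of any length $h$ and every $0<t\le\tau h$,*

$$\frac{\Phi(t)}{\kappa h}\le\Pr\{L\}\le\kappa h^2\,\Phi(t), \tag{12}$$

$$\frac{\Phi(t)+\Gamma(t)}{\kappa h}\le\tilde{\mathsf P}_{\mathsf F}(t)\le\kappa h^4\,\Phi(t)+\Gamma(t). \tag{13}$$

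*Proof.* Let $M$ be the least power of $q$ exceeding $B$, so that $h<M\le q^2h$. By Lemma 2 in the Appendix, every subspace with at least $M$ elements contains a light word.

*Upper bound in (12).* For a light weight $l$, take $\alpha=x_l$ and $(a,b)=(a_\alpha+c/h,\,b_\alpha)$. Since $l/h=(1-1/q)(1-\alpha)$, equality in (4) gives

$$(1-1/q)(1-\Omega(\alpha))=(1-1/q)\,a_\alpha+b_\alpha l/h.$$

By (2), it follows that $a_\alpha\le q\rho\le a_\alpha+2qc/h$. In particular, $N'$ stochastically dominates $\mathrm{Poi}(ta_\alpha)$. With $S$ and $N$ as in (5), inequality (11) becomes

$$\tilde p_l(t)\le2e^{2qc\tau}\ \mathbb E\min\{1,\ A_l(S)\,q^{-N}\}\le2e^{2qc\tau}\,\Phi(t). \tag{14}$$

On $L$, Lemma 2 gives $y(\tilde K)/(|\tilde K|-1)\ge1/(2B)$. Hence

$$\Pr\{L\}\le2B\sum_{l\text{ light}}\tilde p_l(t)\le4qh^2e^{2qc\tau}\,\Phi(t).$$

*Lower bound in (12).* Fix $\alpha$ and let $\eta=2(1+c)/h$. Let $\nu'$ be the sum of $t(a_\alpha+\eta)$ times the uniform law on $\mathbb F_q^h$ and a mass $tb_\alpha/h$ on each unit vector. Then

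$$\nu'\{\mathbf g\text{ cuts }V\}=t(a_\alpha+\eta)(1-1/|V|)+tb_\alpha(1-z(V)/h).$$

This is at least $t\mu\{\mathbf g\text{ cuts }V\}$ in the following two cases.

1. $V$ is spanned by a light word of weight $l$. Here (2) and (4) give $1-\pi_l\le(1-1/q)a_\alpha+b_\alpha l/h+c/h$, and $(1-1/q)\eta\ge c/h$.
2. $|V|=M$. Here $(a_\alpha+\eta)(1-1/M)\ge a_\alpha-1/h+\eta/2=a_\alpha+c/h$, and (3) applies.

The comparison can fail for other subspaces. We therefore replace the indicator of $L$ by a function whose increments involve only these two cases:

$$\psi(V)=\begin{cases}y(V)/M,&|V|<M,\\ 1,&|V|\ge M.\end{cases}$$

The decrement $\psi(V)-\psi(V\cap\mathbf g^\perp)$ is zero if $|V|>M$. If $|V|\le M$, it equals

$$\frac1M\sum_{\mathbf v\in V\text{ light}}\mathbf 1\{\mathbf v\cdot\mathbf g\ne0\}+\mathbf 1\{|V|=M\}\Big(1-\frac{y(V)}M\Big)\mathbf 1\{\mathbf g\text{ cuts }V\}.$$

All coefficients are nonnegative. Lemma 1, applied to $-\psi$, gives $\mathbb E\,\psi(\tilde K)\ge\mathbb E\,\psi(K(\nu'))$. Since $\mathbf 1\{y\ge1\}/M\le\psi\le\mathbf 1\{y\ge1\}$, we conclude that

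$$\Pr\{L\}\ge M^{-1}\Pr\{y(K(\nu'))\ge1\}. \tag{15}$$

With probability $e^{-t\eta}$, the part of $\nu'$ proportional to $\eta$ produces no point. In that case, $K(\nu')$ is $\mathcal C_S$ subjected to $N$ uniform checks, with $S$ and $N$ as in (5).

Under $N$ uniform checks, distinct lines (one-dimensional subspaces) survive pairwise independently, each with probability $q^{-N}$. The number $X$ of survivors among $n\ge1$ given lines therefore satisfies

$$\Pr\{X\ge1\}\ge\frac{(\mathbb EX)^2}{\mathbb EX^2}\ge\frac{\mathbb EX}{1+\mathbb EX}\ge\frac12\min\{1,\ nq^{-N}\}. \tag{16}$$

Take $n=y(\mathcal C_S)/(q-1)$ and maximize over $\alpha$. This gives

$$\Pr\{L\}\ge\frac{e^{-2(1+c)\tau}}{2q^3h}\,\Phi(t).$$

*Proof of (13).* An isolated word $\mathbf v$ contributes at least $e^{-t(1-\pi_{|\mathbf v|})}/(2B)$ to $\sum_l\tilde p_l(t)$. Thus $\tilde{\mathsf P}_{\mathsf F}(t)\ge\Gamma(t)/(2B)$. Together with $\tilde{\mathsf P}_{\mathsf F}(t)\ge\Pr\{L\}$, this proves the lower bound.

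If decoding fails and $L$ does not occur, then $|\tilde K|\le B$. Hence

$$\tilde{\mathsf P}_{\mathsf F}(t)\le\Pr\{L\}+\sum_{\mathbf v\text{ heavy}}\Pr\{\mathbf v\in\tilde K,\ |\tilde K|\le B\}.$$

The isolated words contribute at most $\Gamma(t)$.

For the other words we use the Poincaré inequality [17, Theorem 18.7]. For a Poisson process $\xi$ of intensity $\nu$ and a bounded function $F$, it states that

$$\operatorname{Var}F(\xi)\le\mathbb E\int\big(F(\xi+\delta_{\mathbf g})-F(\xi)\big)^2\,\nu(d\mathbf g).$$

Given $\mathbf v\in\tilde K$, the columns form a Poisson process of total intensity at most $t$. Take $F=\mathbf 1\{|\tilde K|\le B\}$, and let $s<1/2$ be its conditional mean. An extra column can change $F$ only if $|\tilde K|=M$. Therefore

$$s/2\le s(1-s)\le t\Pr\{|\tilde K|=M\mid\mathbf v\in\tilde K\}.$$

The words that are not isolated thus contribute at most

$$2t\sum_{\mathbf v}\Pr\{\mathbf v\in\tilde K,\ |\tilde K|=M\}\le2tM\Pr\{|\tilde K|=M\}\le2tM\Pr\{L\}.$$

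Since $tM=O(h^2)$, the upper bound follows from (12). ∎

The term $\Gamma$ cannot be omitted from (13): a repetition code has no light word, so $\Phi=0$. Over large fields, however, light and heavy words can be treated together.

**Theorem 3.** *Fix $\Omega$ and $\tau>0$. There is a constant $\kappa$, independent of $q$, such that for every outer code with $q\ge h$ and every $0<t\le\tau h$,*

$$\Psi_0(t)/\kappa\le\tilde{\mathsf P}_{\mathsf F}(t)\le\kappa h\,\Psi_0(t).$$

*Proof.* Implied constants depend only on $\Omega$ and $\tau$. For $l\ge1$, put $z=h-l$, $\alpha=z/h$, and

$$b=h\big(f(z+1)-f(z)\big)=\sum_jj\Omega_j\binom z{j-1}\Big/\binom{h-1}{j-1},\qquad a=1-f(z)-bl/h.$$

Then $b=b_\alpha+O(1/h)$ and $a=a_\alpha+O(1/h)$.

Let $I$ be the number of positions shared by the supports of $\mathbf g$ and of a word $\mathbf v$ of weight $l$. We have $\Pr\{I=0\}=f(z)$ and $\Pr\{I=1\}=bl/h$, so $a=\Pr\{I\ge2\}\ge0$. The pair $(a,b)$ is admissible because $f$ is convex on the integers.

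Given $I=i$, the product $\mathbf v\cdot\mathbf g$ vanishes with probability $\big(1+(-1)^i(q-1)^{1-i}\big)/q$. Since $\rho=\pi_l-f(z)$, we get $|q\rho-a|\le1/(q-1)=O(1/h)$.

In (11), bound $A_l(S)$ by $q^{D(S)}\mathbf 1\{D(S)\ge1\}$. The prefactor is $O(1)$, and the parameters $tb$ and $tq\rho$ are within $O(1)$ of those in (6). This change of parameters costs only a constant factor. Indeed, the integrand is nonnegative and nonincreasing in $S$ and $N'$, and raising both parameters by $O(1)$ adds no point with probability bounded away from zero. Thus $\tilde p_l(t)=O(\Psi_0(t))$, and summing over $l$ proves the upper bound.

For the lower bound, take $\nu'$ as in the proof of Theorem 2, with $a_\alpha+\eta$ replaced by

$$\frac q{q-1}\Big(a_\alpha+\frac ch\Big)=a_\alpha+O(1/h).$$

By (3), $\nu'$ cuts every line at least at the rate of $t\mu$. Apply Lemma 1 to $\psi(V)=-\mathbf 1\{V\ne\{\mathbf 0\}\}$. As before, the excess over $a_\alpha$ produces no point with probability bounded away from zero. Finally, apply (16) to the lines of $\mathcal C_S$, of which there are at least $q^{D(S)-1}$ when $D(S)\ge1$. ∎

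## IV. Case of Random Outer Codes

For fixed parameters, (7) is concave in $A_l$. By Jensen's inequality, Theorem 1 therefore bounds the average failure probability of any ensemble, with $A_l$ replaced by its expectation.

Outer codes used in practice often combine a structured code with dense parity checks. We model this by an arbitrary code $\mathcal C_0$ and $r<\dim\mathcal C_0$ further checks, drawn independently and uniformly from $\mathbb F_q^h$. Let $\bar{\mathsf P}_{\mathsf F}(t)$ be the average of $\tilde{\mathsf P}_{\mathsf F}(t)$ over these checks.

**Theorem 4.** *Fix $q$, $\Omega$ and $\tau>0$, and compute $\Psi_r$ from $\mathcal C_0$. There is a constant $\kappa$ such that, for all $\mathcal C_0$, $r$ and $0<t\le\tau h$,*

$$\frac{\Psi_r(t)+q^{-r}}{\kappa h^2}\le\bar{\mathsf P}_{\mathsf F}(t)+q^{-r}\le\kappa h^2\big(\Psi_r(t)+q^{-r}\big).$$

*Proof.* Let $\Phi_r$ be given by (5) for the code $\mathcal C_0$, with $N+r$ in place of $N$. A subspace of dimension $D$ satisfies $y\le q^D\mathbf 1\{D\ge1\}$ and, by Lemma 2, $q^D\le B(y+1)$. Hence

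$$\Phi_r\le q\Psi_r,\qquad\Psi_r\le B(\Phi_r+q^{-r}).$$

Average (15) over the $r$ checks and apply (16) with $N+r$ checks. This gives $\Phi_r=O(h)\,\bar{\mathsf P}_{\mathsf F}$, which proves the lower bound.

For the upper bound, let $K^0$ be the subcode of $\mathcal C_0$ orthogonal to the received columns. If $y(K^0)=0$, then $K^0$ has at most $h$ lines by Lemma 2. The conditional failure probability is then at most $hq^{-r}$.

Given $K^0$, the law of $\tilde K$ is invariant under the invertible linear maps of $K^0$. Every nonzero $\mathbf v\in K^0$ therefore satisfies

$$\mathbb E\Big[\frac{\mathbf 1\{\mathbf v\in\tilde K\}}{|\tilde K|-1}\ \Big|\ K^0\Big]=\frac{\Pr\{\tilde K\ne\{\mathbf 0\}\mid K^0\}}{|K^0|-1}.$$

If $y(K^0)\ge1$, at least a fraction $1/(2B)$ of these words are light. Combining the two cases gives

$$\bar{\mathsf P}_{\mathsf F}(t)\le hq^{-r}+2B\sum_{l\text{ light}}\mathbb E\,\tilde p_l(t).$$

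By (14) and Jensen's inequality over the $r$ checks, each summand is $O(\Phi_r)$. ∎

## V. Error Exponents and Numerical Results

### A. A fixed number of received symbols

The theorems above identify the exponential rate of the Poisson failure probability. A standard Gärtner–Ellis argument transfers it to fixed $m$.

**Corollary 1.** *Fix $q$ and a distribution $\Omega$ in which some even degree has positive probability. Consider a sequence of outer codes or ensembles for which*

$$W(\tau)=\lim_{h\to\infty}h^{-1}\ln\tilde{\mathsf P}_{\mathsf F}(\tau h)$$

*exists for all $\tau>0$, with probabilities averaged in the ensemble case. Then $W$ is differentiable outside a countable set. If $W'(\tau)$ exists, $\gamma=\tau(1+W'(\tau))$ and $m/h\to\gamma$, then*

$$h^{-1}\ln\mathsf P_{\mathsf F}(m)\to W(\tau)+\tau-\gamma+\gamma\ln(\gamma/\tau).$$

*Proof.* Let $J$ have law proportional to $\mathrm{Poi}(j;\tau h)\,\mathsf P_{\mathsf F}(j)$. Then

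$$h^{-1}\ln\mathbb E\,e^{sJ}\to\tau(e^s-1)+W(\tau e^s)-W(\tau).$$

The limit is finite because $\tilde{\mathsf P}_{\mathsf F}(t)\ge e^{-t}$, and it is convex in $s$. This proves the first claim.

If $W'(\tau)$ exists, the limit has derivative $\gamma$ at $s=0$, and Chernoff's bound gives $J/h\to\gamma$ in probability. For large $h$, some $j=\gamma h+o(h)$ thus has $\Pr\{J=j\}\ge1/h$. Stirling's formula gives the stated limit along these $j$.

Let $\Omega_{\rm e}>0$ be the total probability of the even degrees. By (2), $\min_l\pi_l\ge\Omega_{\rm e}/q-c/h$. Since

$$(\min\nolimits_l\pi_l)\,\mathsf P_{\mathsf F}(j)\le\mathsf P_{\mathsf F}(j+1)\le\mathsf P_{\mathsf F}(j),$$

changing $j$ by $o(h)$ does not affect the limit. ∎

### B. Local codes with global parity checks

Let $\mathcal C_0$ be the direct sum of $h/n$ copies of a fixed nonzero code of length $n$, such as a Hamming code, and add $r=\sigma h$ random checks. Let $T(\lambda,\epsilon)=\mathbb E\lambda^{D_1}$, where $D_1$ is the dimension left undetermined in one copy at erasure probability $\epsilon$. For a single parity-check code, for example,

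$$T(\lambda,\epsilon)=\big[(1-\epsilon+\lambda\epsilon)^n+(\lambda-1)(1-\epsilon)^n\big]/\lambda.$$

For fixed $q$ and $\Omega$, the exact Poisson exponent is

$$W(\tau)=\max_{\alpha\in[0,1]}\ \min_{\lambda\in[1,q]}\Lambda(\alpha,\lambda),$$

$$\Lambda(\alpha,\lambda)=\tfrac1n\ln T(\lambda,e^{-\tau b_\alpha})-\tau a_\alpha(1-1/\lambda)-\sigma\ln\lambda. \tag{17}$$

To prove this, note that a fixed word of weight at most $n$ survives with probability of order $q^{-r}$. The term $q^{-r}$ in the middle of Theorem 4 can therefore be dropped. Up to a polynomial factor, $\bar{\mathsf P}_{\mathsf F}(\tau h)$ then equals $\max_\alpha\mathbb E\min\{1,q^X\}$, where $X=D(S)-N-r$ and $\mathbb E\lambda^X=e^{h\Lambda}$.

The inequality $\min\{1,q^X\}\le\lambda^X$ gives the upper bound. For the lower bound, fix $\alpha$ and tilt the law by $\lambda^X$ at the minimizing $\lambda$, so that

$$\mathbb E\min\{1,q^X\}=e^{h\Lambda}\,\mathbb E_\lambda\min\{\lambda^{-X},(q/\lambda)^X\}.$$

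Under the tilted law, $X/h\to\lambda\,\partial_\lambda\Lambda$ in probability. This limit is zero if $1<\lambda<q$, nonnegative if $\lambda=1$, and nonpositive if $\lambda=q$. In each case the last expectation is $e^{-o(h)}$.

### C. Comparison with the union bound

Let $k=0.9h$ and

$$\Omega(x)=\frac{11}{10}\sum_{j=2}^{11}\frac{x^j}{j(j-1)}.$$

We consider Reed–Solomon outer codes with $q\ge h$, and the uniform parity-check ensemble over $\mathbb F_{256}$, as $h\to\infty$.

*The bound (1).* The Reed–Solomon code has $q^{0.4h}-1$ nonzero words supported on a given half of the positions. Each has $\pi_l\ge f(h/2)$, which is bounded away from zero. Hence (1) tends to infinity whenever $m=O(h)$.

For the ensemble, the mean multiplicity at $l=0.4h$ is $\binom hl255^l\,256^{-0.1h}$, which exceeds $e^{2.33h}$ for large $h$. Also $\pi_l\ge f(0.6h)\to\Omega(0.6)>1/4$. Since $0.9\cdot1.86\cdot\ln4<2.321$, the bound (1) grows exponentially for every relative overhead up to $86\%$.

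*The bound (8).* In both cases, (8) decays exponentially at $1\%$ overhead. Take $t=m=1.01k$, so that $\tau=0.909<10/11$. Using $\Pr\{J\ge m\}\ge\Pr\{J=m\}$, the prefactor in (9) is at most $1/\mathrm{Poi}(m;m)=O(\sqrt h)$.

For the Reed–Solomon code, $A_l(S)$ depends only on $|S|$, so Jensen's step in Theorem 1 loses nothing. We use the parameters from the proof of Theorem 3.

For the ensemble, the conditional mean of $A_l(S)$ is at most $q^{k-|S|}$. For light $l$, we use the parameters leading to (14). For heavy $l$, we have $\pi_l\le1.004/256$ when $h$ is large. Letting $t\to\infty$ in these terms bounds their sum by $256^{k-m}\,1.004^m$, which is exponentially small.

Every remaining term is $O(\sqrt h)\max_\alpha e^{h\Lambda(\alpha,\lambda)}$ for any $\lambda\in[1,2]$. Here $\Lambda$ is given by (17) with $n=1$, $T=1+(\lambda-1)\epsilon$ and $\sigma=0.1$. We have $\Lambda(\alpha,1)=0$ and

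$$\partial_\lambda\Lambda(\alpha,1)=e^{-\tau b_\alpha}-\tau a_\alpha-0.1.$$

The derivative of the right side in $\alpha$ is $\tau\Omega''(\alpha)(1-\alpha-e^{-\tau b_\alpha})$. It is nonpositive because $\tau b_\alpha\le-\ln(1-\alpha)$. Thus $\partial_\lambda\Lambda(\alpha,1)\le0.9-\tau<0$ for all $\alpha$. Since $\partial_\lambda^2\Lambda$ is uniformly bounded, some $\lambda>1$ has $\max_\alpha\Lambda(\alpha,\lambda)<0$, as required.

## VI. Conclusions

We have sharpened the weight enumerator bound for $q$-ary Raptor codes by comparing the LT code with an erasure channel supplemented by dense checks. For a Poisson number of received symbols with mean $O(h)$, the resulting upper and lower bounds agree up to a polynomial factor for every outer code, over any fixed field and whenever $q\ge h$.

Two questions remain open here. The first is to find a matching lower bound for general outer codes at every fixed $m$, since Corollary 1 omits the overheads that correspond to corners of $W$. The second is to describe the isolated heavy words of Theorem 2 in terms of the outer code alone.

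## Appendix

**Lemma 1.** *Let $\nu,\nu'$ be finite measures on $\mathbb F_q^h$, let $\theta\ge0$, and let $\psi(V,n)$ be a bounded function of a subcode $V$ and an integer $n\ge0$. Suppose that*

$$\int\big[\psi(V\cap\mathbf g^\perp,n)-\psi(V,n)\big](\nu'-\nu)(d\mathbf g)+\theta\big[\psi(V,n+1)-\psi(V,n)\big]\ge0$$

*for all $n$, and for all $V$ obtained from $\mathcal C$ by imposing checks from the support of $\nu+\nu'$. Then, for an independent $N\sim\mathrm{Poi}(\theta)$,*

$$\mathbb E\,\psi(K(\nu),0)\le\mathbb E\,\psi(K(\nu'),N).$$

*When $\psi$ does not depend on $n$, we take $\theta=0$.*

*Proof.* For $s\in[0,1]$, let $N_s\sim\mathrm{Poi}(s\theta)$ be independent of $V_s=K((1-s)\nu+s\nu')$, and put $u(s)=\mathbb E\,\psi(V_s,N_s)$. This is the mean of a bounded function of finitely many independent Poisson variables.

For $X\sim\mathrm{Poi}(\lambda)$ and bounded $F$, termwise differentiation gives

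$$\frac d{d\lambda}\mathbb EF(X)=\mathbb E[F(X+1)-F(X)].$$

By the chain rule, $u'(s)$ is the expectation of the left side of the hypothesis at $(V_s,N_s)$. Hence $u(0)\le u(1)$. ∎

The second lemma is Plotkin's averaging argument.

**Lemma 2.** *Every subspace $V$ of $\mathbb F_q^h$ satisfies $|V|\le B\,(y(V)+1)$, where $B=(q-1)h+1$.*

*Proof.* The average weight in $V$ is $(1-1/q)(h-z(V))$, so $\sum_{\mathbf v\in V}x_{|\mathbf v|}\ge0$. The zero word and each light word contribute at most $1$ to this sum. For a heavy word, $(q-1)h\,x_{|\mathbf v|}$ is a negative integer, so its contribution is at most $-1/((q-1)h)$. Therefore

$$|V|-y(V)-1\le(q-1)h\,(y(V)+1).\qquad∎$$
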